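# Defense semantics of argumentation: a short proof of the correspondence with complete extensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liao and van der Torre showed that the complete extensions of an argument graph correspond to those of its defense graph. In this paper we derive both directions from one observation: if a set contains and defends an argument, then that argument occurs in a node of the defense graph built from members of the set. The proof applies to all argument graphs, finite or infinite, with or without self-attacks. It gives an order isomorphism, so the grounded and preferred cases follow at once. We also show that the analogous correspondence stated for stable semantics can fail in the presence of self-attacks, and we determine exactly which stable extensions are lost.

## 1 Introduction

In Dung's theory [1], a semantics selects sets of jointly acceptable arguments. The defense semantics of Liao and van der Torre [3] selects sets of pairs $\langle\alpha,\beta\rangle$, each recording that $\alpha$ attacks an attacker of $\beta$. These pairs are evaluated in a second graph, the defense graph. The main result of [3], its Theorems 1 and 2, says that the two evaluations agree under complete semantics. The arguments occurring in a complete extension of defenses form a complete extension of arguments, and the defenses within a complete extension of arguments form a complete extension of defenses.

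A small example shows why this needs a proof.

$$\mathcal F_1:\qquad a_1\to a_2\to a_3\to a_4\to a_5$$

The only attacker of the pair $\langle a_3,a_5\rangle$ is $\langle a_2,a_4\rangle$, and the attack is returned because $a_3\to a_4$. So $\{\langle a_3,a_5\rangle\}$ is admissible. Yet $\{a_3,a_5\}$ is not admissible, since it has no answer to $a_2$. The defense graph has lost sight of $a_2$, because the only pair containing it was defeated through its other member.

Why can this not happen for complete extensions? The proof in [3] first establishes admissibility, by a case analysis on an attacker, its attackers, and their attackers. A second nested case analysis shows that every defended argument is accepted. The converse is verified separately. Its last step, that the arguments of a defended defense are themselves defended, meets the same difficulty and is asserted there without further argument.

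We reverse the order and first show that every defended argument is accepted. For any set with this property, the arguments it leaves unattacked defend themselves. By Lemma 1 below, all of them then occur in undefeated nodes, so no attacker is lost. Admissibility and the converse direction both reduce to a substitution in one formula. The same lemma also supplies the first step, and its few lines contain the only case distinction in the proof.

Two ingredients come from earlier work. The function sending a set to the arguments it does not attack goes back to Pollock [7], and its relation to defense is due to Dung [1]. We follow the presentation of Grossi and Modgil [2]. The device of finding a node for an argument by going back along two attacks appears in the proof of Lemma 1 of [3]. Our contribution is to state it for an arbitrary set, conflict-free or not, and to obtain the whole correspondence from that statement. Later papers of Liao and van der Torre [4,5] study a different construction, based on triples. Our comparison is with [3] alone, which contains the only proof for the present defense graphs that we know of. None of its results is assumed.

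Sections 2 and 3 recall argument graphs and defense graphs and prove the lemma. Section 4 proves the correspondence. Section 5 treats stable semantics and equivalence, and Section 6 concludes.

## 2 Argumentation semantics

An *argument graph* is a pair $\mathcal F=(\mathcal A,\to)$, where $\to$ is a binary attack relation on the set $\mathcal A$. We do not require $\mathcal A$ to be finite. An argument without attackers is *initial*. A set attacks an argument if one of its members does. It *defends* an argument if it attacks every attacker of that argument.

For $S\subseteq\mathcal A$, put
$$n(S)=\{\alpha\in\mathcal A\mid S\text{ does not attack }\alpha\}.$$
The function $n$ reverses inclusions. Moreover, $n^2(S)=n(n(S))$ is the set of arguments defended by $S$, because $S$ defends $\alpha$ exactly when no attacker of $\alpha$ belongs to $n(S)$.

A set $E$ is *conflict-free* if $E\subseteq n(E)$. A conflict-free set is *admissible* if $E\subseteq n^2(E)$, and a *complete extension* if $E=n^2(E)$. The *grounded* extension is the minimal complete extension, and the *preferred* extensions are the maximal ones. A *stable* extension is a set with $E=n(E)$, and is therefore complete. We write $\mathrm{co}(\mathcal F)$, $\mathrm{gr}(\mathcal F)$, $\mathrm{pr}(\mathcal F)$ and $\mathrm{st}(\mathcal F)$ for these four families.

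## 3 Defenses and defense graph

The following definition is that of [3]. The symbol ø marks an empty position and is not an argument.

**Definition 1 (Defense graph).** Let $\alpha,\beta\in\mathcal A$, possibly equal. The *defenses* of $\mathcal F$ are the pairs

- $\langle\text{ø},\beta\rangle$, where $\beta$ is initial;
- $\langle\alpha,\beta\rangle$, where $\{\alpha,\beta\}$ is conflict-free and $\alpha\to\gamma\to\beta$ for some $\gamma$.

The *defeaters of defenses* are the pairs

- $(\alpha,\beta)$, where $\{\alpha,\beta\}$ is not conflict-free and $\alpha\to\gamma\to\beta$ for some $\gamma\notin\{\alpha,\beta\}$;
- $(\text{ø},\beta)$, where $\beta$ has a self-attacking attacker, possibly $\beta$ itself.

Defenses and defeaters are the *nodes* of the *defense graph* $\mathrm d(\mathcal F)$. A node $X$ attacks a node $Y$ if some argument of $X$ attacks some argument of $Y$.

We say that a node *lies in* $T\subseteq\mathcal A$ if all its arguments belong to $T$. We use three operations, all of which preserve inclusions:

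- $\mathrm{def}(D)$ is the set of arguments occurring in a set $D$ of defenses;
- $\mathrm d(T)$ is the set of defenses lying in $T$;
- $T^\circ$ is the set of arguments occurring in nodes, of either kind, that lie in $T$.

Thus $\mathrm{def}(\mathrm d(T))\subseteq T^\circ\subseteq T$.

**Lemma 1.** *If $T$ contains and defends $\beta$, then $\beta\in T^\circ$. If in addition $T$ is conflict-free, then $\beta\in\mathrm{def}(\mathrm d(T))$.*

*Proof.* We exhibit a node that contains $\beta$ and lies in $T$. If $\beta$ is initial, take $\langle\text{ø},\beta\rangle$. Otherwise $\alpha\to\gamma\to\beta$ for some $\alpha\in T$ and some $\gamma$. If $\{\alpha,\beta\}$ is conflict-free, as it is whenever $T$ is, take $\langle\alpha,\beta\rangle$. If not, take $(\alpha,\beta)$ when $\gamma\notin\{\alpha,\beta\}$. When $\gamma\in\{\alpha,\beta\}$, we have $\gamma\to\gamma$ and take $(\text{ø},\beta)$. ∎

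If $n^2(E)\subseteq E$, applying $n$ gives $n(E)\subseteq n^2(n(E))$, so $n(E)$ defends each of its members. Hence, by Lemma 1,
$$n^2(E)\subseteq E\quad\Longrightarrow\quad n(E)^\circ=n(E).\tag{1}$$

*Example 1.* In $\mathcal F_1$, let $E=\{a_3,a_5\}$. Then $n(E)=\{a_1,a_2,a_3,a_5\}$, while $n(E)^\circ=\{a_1,a_3,a_5\}$. The difference is the lost attacker $a_2$. The hypothesis of (1) fails because $E$ defends $a_1$ without containing it.

## 4 Defense semantics

Extensions of a defense graph contain only defenses, but must answer attacks from nodes of both kinds.

**Definition 2 (Defense semantics [3]).** A set $D$ of defenses is *conflict-free* if there are no attacks among its members. It *defends* a defense $X$ if it attacks every node that attacks $X$. A conflict-free $D$ is

- *admissible* if it defends each of its members;
- *complete* if its members are exactly the defenses it defends;
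- *stable* if it attacks every node outside $D$.

*Grounded* and *preferred* mean minimal and maximal complete, respectively. We write $\mathrm{CO}$, $\mathrm{GR}$, $\mathrm{PR}$ and $\mathrm{ST}$ for the four semantics.

We first express these notions in terms of arguments.

**Lemma 2.** *Let $D$ be a set of defenses, $E=\mathrm{def}(D)$ and $U=n(E)^\circ$. Then $D$ is conflict-free iff $E$ is, and the set of defenses defended by $D$ is $\mathrm d(n(U))$.*

*Proof.* The nodes not attacked by $D$ are those lying in $n(E)$. So $D$ is conflict-free iff $E\subseteq n(E)$. Also, $D$ defends a defense $X$ iff none of those nodes attacks $X$, that is, iff $U$ attacks no argument of $X$. ∎

The next two theorems are Theorems 1 and 2 of [3], together with the identities that make the two translations inverse to each other.

**Theorem 1.** *For every argument graph $\mathcal F$ and every $D\in\mathrm{CO}(\mathrm d(\mathcal F))$, we have $\mathrm{def}(D)\in\mathrm{co}(\mathcal F)$ and $\mathrm d(\mathrm{def}(D))=D$.*

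*Proof.* Put $E=\mathrm{def}(D)$ and $U=n(E)^\circ$. By Lemma 2, $E$ is conflict-free and $D=\mathrm d(n(U))$. Each member of $D$ therefore lies both in $n(E)$ and in $n(U)$, which gives
$$E\subseteq U\subseteq n(E)\qquad\text{and}\qquad E\subseteq n(U).$$

Let $\beta\in n^2(E)$. Applying $n$ to the first chain gives $\beta\in n(U)\subseteq n(E)$. Every superset of $E$ defends $\beta$, so Lemma 1, applied to $n(E)$, gives $\beta\in U$. Thus $T=E\cup\{\beta\}$ is contained in both $U$ and $n(U)$, and hence is conflict-free. Lemma 1, applied to $T$, now gives
$$\beta\in\mathrm{def}(\mathrm d(T))\subseteq\mathrm{def}(\mathrm d(n(U)))=E.$$

So $n^2(E)\subseteq E$, and $U=n(E)$ by (1). Consequently
$$E\subseteq n(U)=n^2(E)\subseteq E.$$
Hence $E$ is complete and $D=\mathrm d(n(U))=\mathrm d(E)$. ∎

**Theorem 2.** *For every argument graph $\mathcal F$ and every $E\in\mathrm{co}(\mathcal F)$, we have $\mathrm d(E)\in\mathrm{CO}(\mathrm d(\mathcal F))$ and $\mathrm{def}(\mathrm d(E))=E$.*

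*Proof.* Lemma 1 gives $\mathrm{def}(\mathrm d(E))=E$, and (1) gives $n(E)^\circ=n(E)$. By Lemma 2, $\mathrm d(E)$ is conflict-free, and the set of defenses it defends is $\mathrm d(n^2(E))=\mathrm d(E)$. ∎

**Corollary 1.** *For every argument graph $\mathcal F$ and each $(\sigma,\Sigma)\in\{(\mathrm{co},\mathrm{CO}),(\mathrm{gr},\mathrm{GR}),(\mathrm{pr},\mathrm{PR})\}$, the maps $\mathrm d$ and $\mathrm{def}$ are mutually inverse bijections between $\sigma(\mathcal F)$ and $\Sigma(\mathrm d(\mathcal F))$.*

*Proof.* Theorems 1 and 2 give the complete case. Both maps preserve inclusions, so they match minimal elements with minimal elements and maximal with maximal. ∎

## 5 Stable semantics and equivalence

Corollaries 1–4 of [3] also state the correspondence for stable semantics. With the definitions given there, one direction is false.

*Example 2.* Consider the following graph, a subgraph of the one in Example 4 of [3].
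$$\mathcal F_2:\qquad a\to b\to c,\qquad b\to b$$
Its defenses are $\langle\text{ø},a\rangle$ and $\langle a,c\rangle$, and its defeaters are $(\text{ø},b)$ and $(\text{ø},c)$. No defense attacks $(\text{ø},c)$, so $\mathrm{ST}(\mathrm d(\mathcal F_2))=\emptyset$. However, $\{a,c\}\in\mathrm{st}(\mathcal F_2)$.

This refutes the stable cases of Corollaries 2–4 of [3]. The next theorem shows that the example displays the only obstruction. With Theorem 2, it also confirms the stable case of Corollary 1 of [3], namely that $\mathrm{def}(D)$ is stable whenever $D$ is.

**Theorem 3.** *For every argument graph $\mathcal F$,*
$$\mathrm{ST}(\mathrm d(\mathcal F))=\{\mathrm d(E)\mid E\in\mathrm{st}(\mathcal F)\text{ and no member of }E\text{ has a self-attacking attacker}\}.$$

We finally recover the comparison of equivalences in [3]. Two graphs $\mathcal F$ and $\mathcal G$ are *standard equivalent* under $\sigma$ if $\sigma(\mathcal F)=\sigma(\mathcal G)$. They are *strongly equivalent* under $\sigma$ if $\sigma(\mathcal F\cup\mathcal H)=\sigma(\mathcal G\cup\mathcal H)$ for every graph $\mathcal H$, where unions are taken componentwise. They are *defense equivalent* under $\Sigma$ if $\Sigma(\mathrm d(\mathcal F))=\Sigma(\mathrm d(\mathcal G))$.

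**Corollary 2.** *Under complete, grounded or preferred semantics, defense equivalence implies standard equivalence. For finite graphs under complete semantics, strong equivalence implies defense equivalence.*

Theorem 3 and Corollary 2 are proved in the Appendix. The first implication of Corollary 2 does not extend to stable semantics, although Theorem 3 of [3] includes that case. Indeed, neither $\mathcal F_2$ nor the graph consisting of one self-attacking argument has a stable extension of defenses, but only $\mathcal F_2$ has a stable extension of arguments.

## 6 Conclusions

We have proved the correspondence between defense semantics and Dung's semantics, in the complete, grounded and preferred cases, for all argument graphs. The conditions under which a pair is a defense or a defeater enter this proof only through Lemma 1. The proof therefore carries over to any other choice of nodes that satisfies the lemma and inherits attacks in the same way. For stable semantics the unrestricted correspondence is false, and Theorem 3 gives its exact replacement. The results of [3] on root reasons and summarization rest on further definitions and are not treated here.

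## Appendix

**1. Proof of Theorem 3**

Let $D$ be stable and $E=\mathrm{def}(D)$. The nodes not attacked by $D$, which are those lying in $n(E)$, are exactly the members of $D$. Hence $n(E)^\circ=E$ and $\mathrm d(n(E))=D$, so $D$ is complete by Lemma 2. By Theorem 1, $E$ is complete and $D=\mathrm d(E)$. By (1), $n(E)=n(E)^\circ=E$. Thus every stable extension of defenses has the form $\mathrm d(E)$ with $E\in\mathrm{st}(\mathcal F)$.

Now take any $E\in\mathrm{st}(\mathcal F)$. By Theorem 2, $\mathrm d(E)$ is conflict-free and $\mathrm{def}(\mathrm d(E))=E$. The nodes it does not attack are therefore those lying in $n(E)=E$. So $\mathrm d(E)$ is stable iff no defeater lies in $E$. As $E$ is conflict-free, the defeaters lying in $E$ are exactly the pairs $(\text{ø},\beta)$ where $\beta\in E$ has a self-attacking attacker. ∎

**2. Proof of Corollary 2**

For the first claim, apply $\mathrm{def}$ to each member of $\Sigma(\mathrm d(\mathcal F))=\Sigma(\mathrm d(\mathcal G))$ and use Corollary 1.

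For the second, we use, as [3] does, the kernel theorem of Oikarinen and Woltran [6]. It states that two finite graphs are strongly equivalent under complete semantics iff they become identical when all attacks between distinct self-attacking arguments are deleted.

A defense contains no self-attacking argument, and whether a pair is a defense depends only on attacks from or to its own arguments. The deletion therefore leaves the set of defenses unchanged. So strongly equivalent finite graphs have the same defenses. Taking $\mathcal H$ empty shows that they also have the same complete extensions. By Corollary 1, they have the same complete extensions of defenses. ∎
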